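# The Actuation Cost of Relative Error Performance in High-Order Formations with Imperfect Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Prescribed performance controllers can confine the relative errors of a formation to bounds chosen without regard to its size, provided that sensing is exact and inputs are unrestricted. We determine what such bounds cost when sensing is imperfect. The agents are integrators of order $n\ge2$ with bounded disturbances. They measure relative positions with error at most $\delta$, and their own velocities and higher states with bounded error. The graph is a directed spanning tree, a directed cycle or a connected undirected graph, of diameter $D$. Our lower bounds hold for every deterministic causal controller, and the matching controllers relay measurements along the edges without delay. We prove that: 1) for each integer $m\ge1$, the least steady-state input that keeps all relative errors within $\pm\rho$ has order $D^{(n-1)/(n^m-1)}$ on trees if $(2m-1)\delta<\rho<(2m+1)\delta$, on cycles if $2m\delta<\rho<(2m+2)\delta$, and on all the graphs considered if both conditions hold; 2) in these ranges, global transient bounds can be enforced with a steady-state input of the same order; and 3) for a fixed input bound above the disturbance bound, the smallest enforceable $\rho$ is $2\delta\log_n\ln D+O(1)$.

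**Index Terms**—Formation control, fundamental limitations, input constraints, prescribed performance.

## I. INTRODUCTION

Collision avoidance and connectivity maintenance restrict the relative position of each pair of neighboring agents. Prescribed performance control [2] and funnel control [3] have therefore been applied directly to the edges of a network. Results are available for double integrators [4], for heterogeneous agents of relative degree one [5], and for higher-order distance-based formations [6].

Li, Zhao, Song and Xie [1] consider uncertain agents of any order on directed spanning trees, directed cycles and connected undirected graphs. Their edge Laplacian design covers asymmetric, one-sided and global bounds, and a central feature is that these bounds can be selected independently of the topology. The design uses exact measurements of the relative positions and of the agents' velocities and higher states, and it imposes no input limit. We ask how much of this independence survives arbitrarily small sensor errors and disturbances.

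Two lines of work bear on the question. In vehicle strings, absolute velocity feedback is the usual remedy for errors that grow with the network. It keeps the local error variance bounded under linear feedback [7], and it is excluded from the impossibility theorem for nonlinear controllers in [8]. In gradient clock synchronization, Fan and Lynch [9] showed that the error between neighbors must grow with the diameter $D$. Lenzen, Locher and Wattenhofer [10] found the optimal order $\log D$, and Lenzen [11] refined the bound for slowly varying errors. These are the closest results to ours. They concern first-order dynamics, where control and drift enter the same derivative.

The setting of [1] differs from both. The velocity sensor restricts the *first* derivative of any undetected motion, whereas the actuator restricts the *$n$th* derivative of the correction. An error spread over $L$ edges takes time of order $L$ to develop unnoticed. In that time, inputs of size $U$ can correct an error spread over about $UL^n$ edges. We turn this mismatch into matching bounds. The contributions are as follows.

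1. **A Staircase of Exponents:** For a fixed error band, the least steady-state input has order $D^{(n-1)/(n^m-1)}$ on trees and cycles, except possibly at thresholds where the integer $m$ changes. The thresholds are the odd multiples of the sensor error $\delta$ on trees and the even multiples on cycles. For an asymmetric band, the exponent is set by its half-width on trees and by its narrower side on directed cycles (Theorem 1).
2. **Global Performance:** In the same ranges, the global transient bounds of [1] can be enforced without changing the order of the steady-state input (Corollary 1).
3. **A Doubly Logarithmic Law:** For a fixed input bound above the disturbance bound, the optimal error is $2\delta\log_n\ln D+O(1)$ on all three graph classes of [1] (Theorem 2). The leading coefficient does not depend on the input bound, the disturbance bound or the accuracy of the velocity sensor.

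The lower bounds allow centralized control. The upper bounds use instantaneous relaying, which is more communication than [1] uses. We also treat agents whose lowest measured absolute derivative is the $k$th, with $k<n$. The same formulas then hold with $n/k$ in place of $n$.

*Notations:* $\|\cdot\|$ is the maximum norm and $\mathbf 1$ is the all-ones vector. For a scalar kernel $K$, we write $|K|_1=\int|K|$, and $Kf$ is the convolution $K*f$, taken componentwise. Signals are extended by zero to negative times. We fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

## II. PRELIMINARIES

### A. Graph

Let $\mathcal G=(\mathcal V,\mathcal E)$ have $N\ge2$ nodes. A directed edge $(i,j)$ carries information from $i$ to $j$. Undirected edges are given an arbitrary orientation. For $f\in\mathbb R^{\mathcal V}$ and $\ell=(i,j)$, put $(\nabla f)_\ell=f_j-f_i$.

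Paths, the distance $d(\cdot,\cdot)$ and the diameter $D$ refer to the underlying undirected graph. A *geodesic* is a shortest path. We fix a node $o$, which is the root if $\mathcal G$ is a directed tree.

**Assumption 1.** $\mathcal G$ is a directed spanning tree, a directed cycle with $N\ge3$, or a connected undirected graph.

### B. Problem Statement

Fix integers $1\le k<n$ and positive numbers $W,\delta,\epsilon$. Let $x_i\in\mathbb R$ be the position of agent $i$ minus its position in the target formation, so that $\nabla x$ is the vector of relative errors. The dynamics are

$$x^{(n)}=u+w,\qquad \|w(t)\|\le W. \tag{1}$$

The disturbance $w$ may include a bounded model uncertainty. The measurements are

$$\begin{aligned}
y_0&=\nabla x+\nu_0, &&\|\nu_0(t)\|\le\delta,\\
y_q&=\nabla x^{(q)}+\nu_q, &&\|\nu_q(t)\|\le\epsilon,\quad 1\le q<n,\\
z_q&=x^{(q)}+\mu_q, &&\|\mu_q(t)\|\le\epsilon,\quad k\le q<n.
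\end{aligned} \tag{2}$$

The case $k=1$ corresponds to the feedback of [1] when its regressors do not involve absolute positions. A *scenario* consists of an initial state and measurable signals $w,\nu_q,\mu_q$ that obey these bounds.

Write $x=\xi+X$, where the *correction* $X$ is the $n$-fold integral of $u$ with zero initial data. The free motion $\xi$ depends only on the scenario. Subtracting the known contribution of $X$ from (2) gives the *purified measurements* $\bar y_q,\bar z_q$ [12], which are given by (2) with $\xi$ in place of $x$.

A *controller* is a causal map from purified measurements to locally bounded measurable inputs. This includes every deterministic output feedback with unique closed-loop solutions. Indeed, if two scenarios have the same purified measurements on $[0,t]$, the input generated in one also solves the closed-loop equations of the other on $[0,t]$.

**Definition 1.** Let $\underline\rho,\overline\rho>0$. The band $[-\underline\rho,\overline\rho]$ is *enforceable with input bound $U$* if some controller ensures, in every scenario and for all sufficiently large $t$, that

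$$-\underline\rho\le(\nabla x(t))_\ell\le\overline\rho\quad(\ell\in\mathcal E),\qquad \|u(t)\|\le U. \tag{3}$$

***Objective:*** Determine the dependence on the graph of

- $U^*$, the infimum of the input bounds with which a given band is enforceable; and
- $\rho^*$, the infimum of the $\rho$ for which $[-\rho,\rho]$ is enforceable with a given input bound.

In the controllers constructed below, an agent uses only data that can be relayed to it along the edges. On a directed tree, these are its own data and those of its ancestors. Throughout, we write

$$\gamma=\frac nk>1,\qquad \alpha_m=\frac1{1+\gamma+\dots+\gamma^{m-1}}=\frac{\gamma-1}{\gamma^m-1}.$$

## III. SYSTEM AND ERROR TRANSFORMATION

In this section and in Section IV-A, $C$ denotes constants that depend only on $n$.

### A. Smoothing Kernels

Sharp thresholds require causal filters that reproduce polynomials while hardly amplifying noise. Richardson extrapolation provides them.

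**Lemma 1.** For $T>0$ and $0<\eta\le1$, there is a smooth kernel $K=K_{T,\eta}$, compactly supported in $(0,T]$, with

$$\int K=1,\qquad |K|_1\le1+\eta,\qquad |K^{(q)}|_1\le C(\eta T)^{-q}\quad(0\le q\le n).$$

If $1\le q\le n$ and $f\in C^q[t-T,t]$, then

$$|f(t)-(Kf)(t)|\le2T^q\max_{[t-T,t]}|f^{(q)}|. \tag{4}$$

***Proof.*** Fix a smooth $\phi\ge0$ supported in $[1/2,1]$ with integral one. Take the nodes $a_0=c\eta$ and $a_r=r/n$ for $1\le r<n$, where $0<c\le1/(2n)$. The Lagrange weights $\omega_r=\prod_{l\ne r}a_l/(a_l-a_r)$ satisfy

$$\sum_r\omega_r=1,\qquad \sum_r\omega_ra_r^q=0\quad(1\le q<n).$$

Moreover, $\omega_0=1+O(a_0)$ and $\omega_r=O(a_0)$ for $r\ge1$. Hence $\sum_r|\omega_r|\le1+\eta$ if $c=c(n)$ is small enough. Put

$$K(t)=\sum_{r=0}^{n-1}\frac{\omega_r}{a_rT}\,\phi\Big(\frac t{a_rT}\Big).$$

The norm bounds follow by scaling. The moments of $K$ of orders $1,\dots,n-1$ vanish, so Taylor's formula gives (4). ∎

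### B. Local Compensation

Each agent first uses its own sensors to bound the $k$th derivative of its motion.

**Lemma 2.** For every $U_0>W$, there are constants $B,t_{\rm in}$, independent of the graph, with the following property. Each agent can compute from its own $\bar z_k,\bar z_{n-1}$ its component of a correction $X^0$ such that, in every scenario, $p=\xi+X^0$ satisfies

$$\|p^{(k)}(t)\|\le B,\qquad \|(X^0)^{(n)}(t)\|\le U_0\qquad(t\ge t_{\rm in}). \tag{5}$$

If $U_0$ may be taken large, then $t_{\rm in}$ can be made arbitrarily small with $B=2W+4\epsilon$.

***Proof.*** Let $H(t)=\phi(t/T_a)/T_a$, and let $X^a$ be the $(n-1)$-fold integral of $-H\bar z_{n-1}$. For $t\ge T_a$, we have $(X^a)^{(n)}=-Hw-H'\mu_{n-1}$. Therefore

$$\|(X^a)^{(n)}\|\le W+\frac{C\epsilon}{T_a},\qquad \|(\xi+X^a)^{(n-1)}\|\le B_a:=WT_a+\epsilon.$$

If $k=n-1$, take $X^0=X^a$.

Otherwise, put $s=n-k\ge2$ and $F=(\xi+X^a)^{(k)}$. The signal $F+\mu_k=\bar z_k+(X^a)^{(k)}$ is known. Let $K=K_{T_b,1}$, let $X^b$ be the $k$-fold integral of $-K(F+\mu_k)$, and take $X^0=X^a+X^b$. Since $\|F^{(s-1)}\|\le B_a$ after time $T_a$, Lemma 1 gives, for $t\ge T_a+T_b$,

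$$\|p^{(k)}\|=\|F-KF-K\mu_k\|\le2T_b^{s-1}B_a+2\epsilon,$$

$$\|(X^b)^{(n)}\|=\|K'F^{(s-1)}+K^{(s)}\mu_k\|\le C\Big(\frac{B_a}{T_b}+\frac{\epsilon}{T_b^s}\Big).$$

Choosing first $T_a$ and then $T_b$ large proves (5). Choosing both small, and at most $1$, proves the last assertion. ∎

### C. From Edge Data to Node Corrections

**Lemma 3.** For $\kappa\ge0$, there are continuous maps $\Pi_\kappa,\Pi^o_\kappa:\mathbb R^{\mathcal E}\to\mathbb R^{\mathcal V}$ such that, whenever $\|\nabla f-g\|\le\kappa$,

$$\|\nabla\Pi_\kappa g-g\|\le\kappa,\qquad \|\Pi_\kappa g\|\le2\|f\|,$$

$$\|\nabla\Pi^o_\kappa g-g\|\le\kappa,\qquad (\Pi^o_\kappa g)_o=0.$$

On a directed tree, the $j$th component of each map depends only on the edges between the root and $j$.

***Proof.*** We use the standard shortest-path solution of difference constraints. Let edge $\ell$ cost $\kappa+g_\ell$ when traversed forward and $\kappa-g_\ell$ when traversed backward. Define $(\Pi_\kappa g)_j$ as the least cost of a simple path ending at $j$, the empty path included. Define $(\Pi^o_\kappa g)_j$ in the same way, using only paths that start at $o$.

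Under the hypothesis, a walk from $i$ to $j$ costs at least $f_j-f_i$. Closed walks thus have nonnegative cost, and the minima are unchanged if all walks are allowed. Appending an edge in either direction gives both edge inequalities. Also, $-2\|f\|\le(\Pi_\kappa g)_j\le0$.

On a directed tree, $\Pi^o_\kappa$ already has the required dependence. We replace $\Pi_\kappa$ by a recursion related to the play operator [13]. Set $b_o=0$. For $\ell=(i,j)$, let $b_j$ be the point of $[b_i+g_\ell-\kappa,\ b_i+g_\ell+\kappa]$ nearest to zero. The edge inequality holds by construction. If $b_j>0$, then

$$b_j=b_i+g_\ell-\kappa\le b_i+f_j-f_i.$$

Iterating up to the nearest ancestor $a$ with $b_a\le0$ gives $b_j\le f_j-f_a\le2\|f\|$. The case $b_j<0$ is symmetric. ∎

## IV. CONTROLLER DESIGN AND PERFORMANCE ANALYSIS

### A. Controller Design

Put $\iota=0$ if the underlying graph is a tree, and $\iota=1$ otherwise. Choose $m\ge1$ and $0<\eta\le1$, and set $\eta_j=2^{-j}\eta$. Choose positive times $T_0,\dots,T_m$ such that

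$$T_j\ge T_{j-1}/\eta_j^2\quad(1\le j\le m),\qquad T_m^k\ge D. \tag{6}$$

For $j<m$, let $K_j=K_{T_j,\eta_j}$ and $P_j=K_0*\dots*K_j$.

**Step 1:** Compute $X^0$ from Lemma 2 and form the edge signal

$$Y=\bar y_0+\nabla X^0=\nabla p+\nu_0.$$

**Step 2:** For $0\le j\le m-2$, put

$$Y_j=Y-K_{j+1}Y,\qquad \kappa_j=(2+\eta_{j+1})\delta,\qquad b_j=\Pi_{\kappa_j}Y_j.$$

For the last level, put $Y_{m-1}=Y$ and $b_{m-1}=\Pi^o_{\iota\delta}Y$.

**Step 3:** Apply the input $u=X^{(n)}$, where

$$X=X^0-\sum_{j=0}^{m-1}P_jb_j. \tag{7}$$

All derivatives fall on smooth kernels, so no measurement is differentiated. The kernels vanish near zero, so the controller is strictly causal.

**Proposition 1.** In every scenario and for $t\ge t_{\rm in}+3T_{m-1}$, the controller (7) satisfies

$$\|\nabla x\|\le(2m-1+\iota)\delta+C\delta\eta+4BT_0^k, \tag{8}$$

$$\|u\|\le U_0+C(B+\delta)\sum_{j=0}^{m-1}\frac{T_{j+1}^k}{(\eta_jT_j)^n}. \tag{9}$$

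***Proof.*** We first bound the kernels. We have $|P_j|_1\le\prod_i(1+\eta_i)\le e^2$. For $j\ge1$, the kernel $P_{j-1}$ has integral one and is supported in $[0,2T_{j-1}]$. Since $|K_j(\cdot-s)-K_j|_1\le s|K_j'|_1$, condition (6) gives

$$|P_j-K_j|_1\le2e^2T_{j-1}|K_j'|_1\le C\eta_j.$$

Consequently, for all $j<m$ and $q\le n$,

$$|P_j|_1\le1+C\eta_j,\qquad |P_j^{(q)}|_1\le C(\eta_jT_j)^{-q}. \tag{10}$$

Next we bound the signals $b_j$. For $j\le m-2$ and $t\ge t_{\rm in}+T_{j+1}$, the vector $f=p-K_{j+1}p$ satisfies $\|f\|\le2BT_{j+1}^k$ by (4) and (5). It also satisfies $\|\nabla f-Y_j\|=\|\nu_0-K_{j+1}\nu_0\|\le\kappa_j$. Lemma 3 yields

$$\|Y_j-\nabla b_j\|\le\kappa_j,\qquad \|b_j\|\le4BT_{j+1}^k. \tag{11}$$

At the last level, the hypothesis of Lemma 3 holds with $f=p$ if $\iota=1$. It also holds if $\iota=0$, because $\nabla$ is onto on a tree. Thus $\|Y-\nabla b_{m-1}\|\le\iota\delta$.

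As in a Littlewood–Paley decomposition, the sum $\sum_jP_jY_j$ telescopes to $K_0Y$. Since $x=p-\sum_jP_jb_j$, we obtain

$$\nabla x=\nabla(p-K_0p)-K_0\nu_0+\sum_{j=0}^{m-1}P_j(Y_j-\nabla b_j).$$

The first two terms have norms at most $4BT_0^k$ and $(1+\eta)\delta$. By (10), (11) and $\sum_j\eta_j\le2\eta$, the sum has norm at most $(2m-2+\iota)\delta+C\delta\eta$. This proves (8).

The terms $j\le m-2$ of (9) follow from (10) and (11). For the last term, write $b_{m-1}=p-p_o\mathbf 1+r$. Then $r_o=0$ and $\|\nabla r\|\le2\delta$, so $\|r\|\le2\delta D\le2\delta T_m^k$. Hence

$$\|(P_{m-1}b_{m-1})^{(n)}\|\le2B\,|P_{m-1}^{(n-k)}|_1+2\delta T_m^k\,|P_{m-1}^{(n)}|_1.$$

Now use (10) and $\eta_{m-1}T_{m-1}\le T_m$. ∎

### B. A Lower Bound for All Controllers

Each additional level of the controller adds $2\delta$ to the error. We show that this loss cannot be reduced. Hiding errors on successively shorter subpaths is the method of [9], [10]. Here all stages are evaluated at one terminal time, so the argument needs no bound on the agents' velocities.

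Put $M=\max_{1\le q\le n}\sup|\chi^{(q)}|$ and $\Lambda=\max\{1,\ 2\delta M/\min(\epsilon,W)\}$. For a band, write

$$\rho_{\rm av}=\tfrac12(\underline\rho+\overline\rho),\qquad \rho_{\min}=\min(\underline\rho,\overline\rho).$$

**Proposition 2.** Let $m\ge0$, and let $1=L_0\le\dots\le L_m\le D$ be integers, each dividing the next. Put

$$\Sigma=2(2U+W)\Lambda^n\sum_{j=0}^{m-1}\frac{L_j^\gamma}{L_{j+1}}.$$

If the band is enforceable with input bound $U$, then

$$\rho_{\rm av}\ge(2m+1)\delta-\Sigma. \tag{12}$$

On a directed cycle, moreover,

$$\rho_{\min}\ge(2m+2)\delta-\frac{2\delta L_m}N-\Sigma. \tag{13}$$

***Proof.*** Fix an enforcing controller and any initial state. The proof has four phases.

***Phase I: A common settling time.*** There are a scenario $\mathcal S$ and a time $t_0$ such that (3) holds for all $t>t_0$ in every scenario that agrees with $\mathcal S$ on $[0,t_0]$. Otherwise, any scenario could be altered after any given time so as to violate (3) later. We could repeat this, each time keeping the scenario fixed until one time unit after the last violation. By causality, the limiting scenario would violate (3) at arbitrarily large times, a contradiction.

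Set

$$\tau_j=\Lambda L_j^{1/k},\qquad t^*=t_0+1+\tau_m,\qquad s_j=t^*-\tau_j.$$

We start from $\mathcal S$ and modify it only after $t_0$. Thus (3) holds after $t_0$ in every scenario that arises.

***Phase II: Two operations.*** Let $g\in\mathbb R^{\mathcal E}$ with $\|g\|\le\delta$. A *reset to $g$ at level $j$* sets $\nu_0=g$ for $t\ge s_j$, and sets $w$ and all other sensor errors to zero for $t\ge s_j$. The motion before $s_j$ is unchanged. Afterwards, $x^{(n)}$ changes by at most $2U+W$. So each $x_i(t^*)$ changes by at most

$$(2U+W)\tau_j^n=(2U+W)\Lambda^nL_j^\gamma. \tag{14}$$

Immediately after such a reset, we may *hide* any vector $f\in\mathbb R^{\mathcal V}$ with

$$\|f\|\le2\delta L_j,\qquad \|g-\nabla f\|\le\delta. \tag{15}$$

To do so, put $h(t)=\chi((t-s_j)/\tau_j)f$. Add $h^{(n)}$ to $w$, subtract $\nabla h^{(q)}$ from each $\nu_q$, and subtract $h^{(q)}$ from each $\mu_q$.

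The result is again a scenario. For $t\ge s_j$, the new $\nu_0$ is a convex combination of $g$ and $g-\nabla f$. Since $\tau_j\ge\Lambda\ge1$ and $\|\nabla f\|\le2\delta$, we also have

$$\|h^{(q)}\|\le\frac{2\delta ML_j}{\tau_j^k}\le\min(\epsilon,W)\quad(k\le q\le n),\qquad \|\nabla h^{(q)}\|\le\frac{2\delta M}{\Lambda}\le\epsilon\quad(1\le q<n).$$

The purified measurements are unchanged, and hence so is $u$. Hiding therefore adds exactly $f$ to $x(t^*)$.

***Phase III: Descent.*** Define the *slope* of a path $(v_0,\dots,v_L)$ as $(x_{v_L}(t^*)-x_{v_0}(t^*))/L$. Suppose that a geodesic $(v_0,\dots,v_{L_{j+1}})$ has slope $S$. Let $\pi=d(v_0,\cdot)$, and reset to $g=\delta\nabla\pi$ at level $j$. By (14), the slope is now at least

$$S'=S-2(2U+W)\Lambda^nL_j^\gamma/L_{j+1}.$$

Split the geodesic into consecutive pieces of length $L_j$. Some piece $(v_a,\dots,v_{a+L_j})$ has slope at least $S'$. Hide

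$$f=2\delta\min\{\max(\pi-a,0),\ L_j\}.$$

On every edge of the graph, $\nabla f$ equals either $0$ or $2\delta\nabla\pi$, so (15) holds. The chosen piece is a geodesic, and its slope is now at least $S'+2\delta$.

Apply this for $j=m-1,\dots,0$. From a geodesic of length $L_m$ and slope $S$, we obtain a scenario in which one of its edges, traversed in the same direction, has slope at least

$$S+2m\delta-\Sigma. \tag{16}$$

***Phase IV: The initial slope.*** Take any geodesic of length $L_m$. Subtract constants from the positions of its nodes so that the band on each of its edges becomes $[-\rho_{\rm av},\rho_{\rm av}]$. Phase III applies equally to slopes computed from these shifted positions. Reset to $g=0$ at level $m$, and traverse the geodesic in a direction in which its slope is nonnegative. With $v_0$ its first node, hide $f=\delta\min\{d(v_0,\cdot),L_m\}$. Then $S\ge\delta$, and (16) gives (12).

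On a directed cycle, we do not shift the positions. Let $\lambda=L_m/N\le1/2$, and reset to $g=(1-2\lambda)\delta\mathbf 1$ at level $m$. The slopes of the $N$ forward arcs of length $L_m$ sum to zero, so one of them is nonnegative. This arc is a geodesic. Let $f$ vanish at its first node, with

$$\nabla f=2\delta(1-\lambda)\ \text{ on the arc},\qquad \nabla f=-2\delta\lambda\ \text{ elsewhere}.$$

These increments sum to zero around the cycle, so $f$ exists. We have $\|f\|\le2\delta L_m$, and every component of $g-\nabla f$ is $\pm\delta$. Hiding $f$ gives $S\ge2\delta(1-\lambda)$. By (16), $\overline\rho$ is at least the right side of (13). The same argument with the orientation reversed bounds $\underline\rho$. ∎

### C. Main Results

**Theorem 1.** Consider (1) and (2) under Assumption 1. Fix a band and an integer $m\ge1$. There are constants $c_1,c_2>0$, depending only on $n,k,W,\delta,\epsilon$ and the band, such that

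$$c_1D^{\alpha_m}\le U^*\le c_2D^{\alpha_m}$$

in each of the following cases.

1. $\mathcal G$ is a directed spanning tree or an undirected tree, and $(2m-1)\delta<\rho_{\rm av}<(2m+1)\delta$.
2. $\mathcal G$ is a directed cycle, and $2m\delta<\rho_{\min}<(2m+2)\delta$.
3. $\mathcal G$ is any connected undirected graph, and $2m\delta<\rho_{\min}\le\rho_{\rm av}<(2m+1)\delta$.

***Proof.*** *Upper bound.* In case 1, choose $x^c$ with $\nabla x^c=\frac12(\overline\rho-\underline\rho)\mathbf 1$ and control $x-x^c$. It then suffices to enforce $[-\rho,\rho]$ with $\rho=\rho_{\rm av}$. In the other cases, take $\rho=\rho_{\min}$. In every case, $\rho>(2m-1+\iota)\delta$.

Take $U_0=2W$. Fix $\eta$ and $T_0$ so small that the right side of (8) is below $\rho$. For a parameter $A>0$, define

$$T_{j+1}^k=A\,2^{-j}(\eta_jT_j)^n. \tag{17}$$

Whenever (6) holds, (9) becomes

$$\|u\|\le U_0+2C(B+\delta)A. \tag{18}$$

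By induction, $T_j^k$ equals $A^{1+\gamma+\dots+\gamma^{j-1}}$ times a positive constant that is independent of $A$ and of the graph. These exponents increase strictly with $j$. Hence (6) holds for $A=A_0D^{\alpha_m}$, if the constant $A_0$ is large enough. The upper bound follows from (18).

*Lower bound.* Suppose that the band is enforceable with input bound $U$. Then $U\ge W$, since otherwise the constant disturbances $\pm W$ at the two ends of an edge would make its error diverge.

Let $\vartheta>0$ be $(2m+1)\delta-\rho_{\rm av}$ in cases 1 and 3, and $(2m+2)\delta-\rho_{\min}$ in case 2. Put $A=A_1U/W$ with $A_1\ge1$, and define

$$L_0=1,\qquad L_{j+1}=L_j\lceil AL_j^{\gamma-1}\rceil.$$

Then $AL_j^\gamma\le L_{j+1}\le2AL_j^\gamma$. It follows that

$$L_m\le(2A)^{1/\alpha_m},\qquad \Sigma\le6mW\Lambda^n/A_1.$$

Fix $A_1$ so large that the last quantity is below $\vartheta/2$, and put $c=\min\{1,\vartheta/(4\delta)\}$. If $L_m\le cD$, then Proposition 2 applies and $2\delta L_m/N\le\vartheta/2$. This contradicts (12) in cases 1 and 3, and (13) in case 2. Therefore $(2A_1U/W)^{1/\alpha_m}>cD$, which is the lower bound. ∎

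**Remark 1.** Proposition 2 with $m=0$ describes the range below the first step. No input bound suffices if $\rho_{\rm av}<\delta$, or if $\rho_{\min}<2\delta(1-1/N)$ on a directed cycle. Also, the restriction in case 3 cannot simply be removed. For a symmetric band with $(2m+1)\delta<\rho<(2m+2)\delta$, the proof gives the exponent $\alpha_{m+1}$ on undirected paths and $\alpha_m$ on undirected cycles. In that range the diameter does not determine the order of $U^*$.

We now add the transient requirement. A *global funnel* for the band is a pair of functions $\underline\psi>\underline\rho$ and $\overline\psi>\overline\rho$ on $(0,\infty)$ that tend to infinity as $t\to0$, and to $\underline\rho$ and $\overline\rho$ as $t\to\infty$. The global performance functions of [1] have this form.

**Corollary 1.** In each case of Theorem 1, fix a global funnel. Among the controllers that ensure

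$$-\underline\psi(t)<(\nabla x(t))_\ell<\overline\psi(t)\qquad(t>0,\ \ell\in\mathcal E) \tag{19}$$

in every scenario, the infimum of the steady-state input bounds has order $D^{\alpha_m}$.

***Proof.*** Such a controller enforces every slightly wider band. The conditions of Theorem 1 are open, so the lower bound follows.

For the upper bound, the measurements $y_q(0)$ and the bound $W$ provide, at time zero, a number $R$ with $\|\nabla\xi\|\le R$ on $[0,1]$. Choose $t_1\le1/2$ such that $\underline\psi,\overline\psi>R$ on $(0,2t_1]$. Apply Proposition 1 with one level, with $\eta,T_0,t_{\rm in}$ small and $U_0$ large, and with the shift $x^c$ in case 1. This gives a correction $X^f$ such that $\nabla(\xi+X^f)$ lies in the band for $t\ge t_1$. The constraint (19) is convex, so it holds for all $t>0$ under the correction

$$X^1=\chi(t/t_1-1)X^f.$$

On a directed tree, each edge $\ell$ chooses $t_1$ from its own initial measurements and computes $(\nabla X^1)_\ell$ for that choice. Summing these increments from the root defines $X^1$ from upstream data only.

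Let $X^s$ be the correction constructed in Theorem 1, and let $t_2$ be its settling time from Proposition 1. Apply

$$X=(1-\chi(t-t_2))X^1+\chi(t-t_2)X^s.$$

By convexity, (19) still holds. After time $t_2+1$, the input is that of Theorem 1. ∎

The start-up input in Corollary 1 depends on the initial state, as it must for a global funnel. Proposition 2 uses only one initial state, so the lower bound also applies to the one-sided and asymmetric funnels of [1].

**Theorem 2.** Consider (1) and (2) under Assumption 1, and fix $U>W$. There is a constant $c_3$, depending only on $n,k,U,W,\delta,\epsilon$, such that every graph with $D\ge3$ satisfies

$$\left|\rho^*-2\delta\,\frac{\ln\ln D}{\ln(n/k)}\right|\le c_3.$$

***Proof.*** *Upper bound.* Take $U_0=(U+W)/2$ and $\eta=1$. Fix $A\le1$ so small that the right side of (18) is at most $U$. Taking logarithms in (17) gives

$$\ln T_{j+1}=\gamma\ln T_j-a_j,\qquad a_j=\frac{(n+1)j\ln2-\ln A}{k}\ge0.$$

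The series $\sum_j\gamma^{-j-1}a_j$ converges. So, for any $Q\ge1$, a sufficiently large $T_0$ ensures that $\ln T_j\ge Q\gamma^j$ for all $j$. Fix $Q$ so large that

$$(\gamma-1)Q\gamma^j-a_j\ge2(j+1)\ln2\qquad(j\ge0).$$

Then the first condition of (6) holds at every level. The second holds for $m=\lceil\log_\gamma\ln D\rceil\ge1$. Neither $B$ nor $T_0$ depends on the graph, so (8) gives $\rho^*\le2\delta\log_\gamma\ln D+O(1)$.

*Lower bound.* Put $L_0=1$ and $L_{j+1}=L_j\lceil2^{j+1}L_j^{\gamma-1}\rceil$. Then $\sum_jL_j^\gamma/L_{j+1}\le1$, so $\Sigma\le2(2U+W)\Lambda^n$ for every $m$. Also, $L_{j+1}\le2^{j+2}L_j^\gamma$, which gives

$$\ln L_j\le c_\gamma\gamma^j,\qquad c_\gamma=\ln2\sum_{i\ge0}(i+2)\gamma^{-i-1}.$$

Thus $L_m\le D$ for $m=\max\{0,\lfloor\log_\gamma(c_\gamma^{-1}\ln D)\rfloor\}$. Inequality (12) gives $\rho^*\ge2\delta\log_\gamma\ln D-O(1)$. ∎

**Remark 2.** The lower bounds need $W,\delta,\epsilon>0$, so they do not concern the exact model of [1]. They show that, under any such perturbation, no fixed pair of error and input bounds works for all network sizes. The upper bounds do not conflict with the logarithmic lower bound of [10], because our agents relay data instantaneously and their velocities may grow with $D$.

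## V. AN ILLUSTRATIVE EXAMPLE

The mobile robots simulated in [1] are double integrators with a bounded friction term. With an added disturbance and sensor errors, each coordinate is covered by (1) and (2) with $n=2$ and $k=1$. For this model $\alpha_m=1/(2^m-1)$, and Theorem 1 gives the following orders of $U^*$ for the band $[-\rho,\rho]$.

| $\rho/\delta$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ | $(5,6)$ | $(6,7)$ |
|---|---|---|---|---|---|---|
| Directed tree | $D$ | $D$ | $D^{1/3}$ | $D^{1/3}$ | $D^{1/7}$ | $D^{1/7}$ |
| Directed cycle | impossible for large $N$ | $D$ | $D$ | $D^{1/3}$ | $D^{1/3}$ | $D^{1/7}$ |

Suppose that $\delta=0.01$. The asymmetric funnel simulated in [1] has limits $\underline\rho\approx0.0300$ and $\overline\rho\approx0.0803$. Hence $\rho_{\rm av}\approx5.5\delta$ and $\rho_{\min}\approx3.0\delta$. This one specification requires an input of order $D^{1/7}$ on directed trees and of order $D$ on directed cycles.

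The global funnel simulated in [1] has limit $\rho\approx0.1005$, which lies between $10\delta$ and $11\delta$. It requires a steady-state input of order $D^{1/31}$ on all three graph classes. These are growth orders, and the constants have not been optimized.

## VI. CONCLUSION

For high-order agents with bounded disturbances and imperfect sensing of their own motion, we have determined how far relative error performance can be made independent of the network. Away from the thresholds, a fixed band costs an explicit power of the diameter on trees and cycles. A fixed input bound above the disturbance bound costs a doubly logarithmic error, which is determined up to an additive constant. The lower bounds hold for all deterministic causal controllers, and the matching controllers use instantaneous relaying. The behavior exactly at the thresholds, and the optimum when relaying is delayed or unavailable, are not determined here.

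## REFERENCES

[1] K. Li, K. Zhao, Y. Song, and L. Xie, "A novel edge Laplacian-based approach for adaptive formation control of uncertain multi-agent systems with unified relative error performance," arXiv:2408.00323, 2024.

[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[3] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[4] L. Macellari, Y. Karayiannidis, and D. V. Dimarogonas, "Multi-agent second order average consensus with prescribed transient behavior," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] J. G. Lee, T. Berger, S. Trenn, and H. Shim, "Edge-wise funnel output synchronization of heterogeneous agents with relative degree one," arXiv:2110.05330, 2021.

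[6] J. Schaa, M. Charitidou, D. V. Dimarogonas, and T. Berger, "Distance-based formation control with prescribed performance for higher-order multi-agent systems," arXiv:2608.12896, 2026.

[7] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[8] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[9] R. Fan and N. Lynch, "Gradient clock synchronization," *Distrib. Comput.*, vol. 18, 2006.

[10] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

[11] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[12] A. Ben-Tal, S. Boyd, and A. Nemirovski, "Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems," *Math. Program.*, vol. 107, 2006.

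[13] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Berlin: Springer, 1989.
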